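# A Short Proof of Local Quadratic Convergence of an Algorithm for the Generalized Chebyshev Center

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider the problem of covering a compact convex set $A\subset\mathbb R^n$ by a homothet $x+tB$ of a compact convex set $B$ with the least $t>0$. Arkhipov proposed an algorithm for the case of $n+1$ contact directions whose convex hull contains zero in its interior. He proved local convergence of order $\alpha\in(1,2]$ when $B$ is strictly convex and, near each contact direction, the gap between the support functions has a quadratic lower bound and an upper bound of order $\alpha$. We give a short, derivative-free proof of this theorem. It uses neither strict convexity nor the upper bound, and it yields order 2. As in the original proof, the inner step of the algorithm is understood as minimization over a neighborhood of each contact direction. An example shows that arbitrary local minima cannot be allowed in this step.

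*Keywords*: optimization, Chebyshev center, support function, quadratic convergence

## 1. INTRODUCTION

Fix nonempty compact convex sets $A,B\subset\mathbb R^n$ for which the number

$$t^0=\min\{t>0\mid \exists x\in\mathbb R^n:\ x+tB\supset A\}\tag{1}$$

exists, and let $x^0$ be an optimal shift. The set $B$ has more than one point, since otherwise the inclusion in (1) would be solvable either for every $t>0$ or for none. When $B$ is the unit ball centered at zero, $x^0$ is the Chebyshev center of $A$.

Write $h_M(p)=\max_{y\in M}(p,y)$ for the support function of $M$. The inclusion in (1) means that $(x,p)+th_B(p)\geqslant h_A(p)$ on the unit sphere $S^{n-1}$, so (1) is a linear semi-infinite program. Balashov [2] (2022) solves it approximately on a grid of directions. Arkhipov [1] (2024) keeps only $n+1$ directions and moves them at every iteration. His main result, [1, Theorem 1], is the local superlinear convergence of this method.

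The method is a relative of the second Remez algorithm, whose quadratic convergence for smooth data goes back to Veidinger [3] (1960). Fast local methods for semi-infinite programs are surveyed in [4] (1993); see also [5] (2019). They are usually analyzed by applying the implicit function theorem to twice differentiable data. The hypotheses of [1, Theorem 1] do not provide this smoothness, and the only earlier proof of that theorem known to us is the one in [1].

That proof first bounds the error in the new directions, using a first-order expansion of $h_B$. It then invokes a separate upper growth condition to bound the gap at these directions, and finally solves a linear system. We observe that one chain of inequalities, (A.1) below, bounds the directions and the gap at once. The expansion and the upper growth estimate drop out, along with the two hypotheses they require, and the order improves from $\alpha$ to 2.

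The comparison of function values behind this chain and the linear equation for the new error both come from [1]. Bounding the displacement of a minimizer by quadratic growth is also a standard device of perturbation theory [6, Proposition 4.32]. No result of these works is used in the proof of our main theorem. In particular, we prove the nondegeneracy of the linear system, which [1] states without proof.

## 2. THE ALGORITHM AND THEORETICAL RESULTS

For a state $w=(t,x)\in\mathbb R^{n+1}$ and a direction $p\in S^{n-1}$, put

$$g(p)=(h_B(p),p)\in\mathbb R^{n+1},\qquad f_w(p)=(x,p)+th_B(p)-h_A(p).$$

Let $w^0=(t^0,x^0)$, and call $f=f_{w^0}\geqslant0$ the gap. By definition,

$$f_w(p)=f(p)+(w-w^0,g(p)).\tag{2}$$

With $R=\max_{y\in B}\|y\|$, the function $h_B$ is a maximum of $R$-Lipschitz functions. Hence $g$ is Lipschitz with constant $L=\sqrt{1+R^2}$.

Suppose that $f$ has zeros $p_1^0,\dots,p_{n+1}^0$, the contact directions, such that

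$$0\in \operatorname{int}\operatorname{conv}(p_1^0,\dots,p_{n+1}^0).\tag{3}$$

Suppose also that for some $\mu>0$ and some neighborhoods $U_j\subset S^{n-1}$ of the points $p_j^0$,

$$f(p)\geqslant\mu\|p-p_j^0\|^2\qquad\text{for all }p\in U_j,\quad j=1,\dots,n+1.\tag{4}$$

By continuity, we may take the $U_j$ closed. Near the solution, the algorithm of [1] has the following form.

**Algorithm 1.** Given the state $w$:

1) For each $j$, find a minimizer $p_j$ of $f_w$ over $U_j$.

2) Take as the next state the solution $w'$ of the linear system

$$f_{w'}(p_j)=0,\qquad j=1,\dots,n+1.\tag{5}$$

The implementation in [1] performs the first step by gradient descent. The convergence proof there takes its output to be a minimizer over $U_j$ (see formula (A.8) of [1]), and we adopt the same convention. In fact, we need only the weaker property

$$p_j\in U_j,\qquad f_w(p_j)\leqslant f_w(p_j^0),\qquad j=1,\dots,n+1.\tag{6}$$

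**Theorem 1.** *Let the zeros $p_1^0,\dots,p_{n+1}^0$ of $f$ satisfy (3) and (4). Then there is $C>0$ with the following property. If $\|w-w^0\|\leqslant1/C$ and the points $p_j$ satisfy (6), then (5) has a unique solution $w'$, and*

$$\|w'-w^0\|\leqslant C\|w-w^0\|^2.\tag{7}$$

In particular, once the error is at most $1/(2C)$, every iteration at least halves it, and Algorithm 1 converges quadratically.

**Corollary 1** ([1, Theorem 1]). *Let $B$ be strictly convex, and let $f$ have $n+1$ minima $p_j^0$ satisfying (3). Suppose that near each of them*

$$\mu\|p-p_j^0\|^2\leqslant f(p)\leqslant M\|p-p_j^0\|^\alpha,\tag{8}$$

*where $\mu,M>0$ and $1<\alpha\leqslant2$. Then Algorithm 1 converges from every state in some neighborhood of $w^0$, and in this neighborhood $\|w'-w^0\|\leqslant C\|w-w^0\|^\alpha$.*

Indeed, (8) gives $f(p_j^0)=0$ and (4), and $\|w-w^0\|^2\leqslant\|w-w^0\|^\alpha$ when $\|w-w^0\|\leqslant1$.

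The proof of Theorem 1 also gives $\|p_j-p_j^0\|\leqslant L\|w-w^0\|/\mu$. For $w$ close to $w^0$, the points found in the first step are therefore distinct local minima of $f_w$ on the whole sphere. Thus the additional step of [1] that replaces duplicate minima is never activated.

## 3. SPECIAL CASES IN WHICH $B$ IS A BALL

Let $B_r(y)$ be the closed ball of radius $r$ centered at $y$. An intersection of balls of radius $r$ is called $r$-strongly convex. Since no upper bound has to be checked, the convergence result for perturbed simplices also follows quickly. The condition on the convex hull below is a standing assumption in Section 2 of [1].

**Corollary 2** ([1, Theorem 2]). *Let $B=B_1(0)$ and $A=\operatorname{conv}(D_1\cup\dots\cup D_{n+1})$, where the $D_j$ are nonempty compact $r$-strongly convex sets and $r<t^0$. Suppose that $f$ has at least $n+1$ zeros and that their convex hull contains the origin in its interior. Then Algorithm 1 converges locally quadratically.*

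The next example explains why a convention about the first step is needed. If that step may return any local minimum close to $p_j^0$, then no superlinear estimate holds, even under all the hypotheses of [1, Theorem 1].

**Proposition 1.** *There is a set $A\subset\mathbb R^2$ that, together with $B=B_1(0)$, satisfies the hypotheses of Corollary 1 with $\alpha=2$ and has the following property. There are pairs $(w,q)$ arbitrarily close to $(w^0,p_1^0)$, with $w\ne w^0$, such that $q$ is a local minimum of $f_w$ and every solution $w'$ of $f_{w'}(q)=0$ satisfies*

$$\|w'-w^0\|\geqslant\tfrac12\|w-w^0\|.$$

Neither statement of this section is used in the proof of Theorem 1.

## 4. CONCLUSION

Conditions (3) and (4) alone imply local quadratic convergence of Algorithm 1, which contains the main theorem of [1]. The proof uses only identity (2), the Lipschitz continuity of a support function, and linear algebra. The inner minimization may be inexact as long as (6) holds. Like the theorem in [1], the result is local and does not assert that a particular gradient descent routine achieves (6).

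## APPENDIX

**Proof of Theorem 1.** Put $\rho=\|w-w^0\|$ and $d_j=\|p_j-p_j^0\|$.

1) Substitute (2) into (6) and recall that $f(p_j^0)=0$. This gives the middle inequality in

$$\mu d_j^2\leqslant f(p_j)\leqslant\big(w-w^0,\ g(p_j^0)-g(p_j)\big)\leqslant L\rho\,d_j.\tag{A.1}$$

The other two follow from (4) and the Lipschitz bound on $g$. The ends of the chain give $d_j\leqslant L\rho/\mu$, and the same chain then gives $0\leqslant f(p_j)\leqslant L^2\rho^2/\mu$.

2) The seminorm $v\mapsto\max_j|(v,g(p_j^0))|$ is a norm on $\mathbb R^{n+1}$. Indeed, let it vanish at $v=(\tau,\xi)$. Changing the sign of $v$ if necessary, assume $\tau\geqslant0$. Every $y\in\xi+\tau B$ satisfies $(y,p_j^0)\leqslant(v,g(p_j^0))=0$ for all $j$, so $y=0$ by (3). Since $B$ has more than one point, $\tau=0$ and $\xi=0$. Consequently, this norm is at least $\sigma\|v\|$ for some $\sigma>0$.

3) Set $C=2L^2/(\mu\sigma)$. If $\rho\leqslant1/C$, then $\|g(p_j)-g(p_j^0)\|\leqslant L^2\rho/\mu\leqslant\sigma/2$, and hence

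$$\max_j|(v,g(p_j))|\geqslant\frac\sigma2\|v\|\qquad\text{for all }v\in\mathbb R^{n+1}.\tag{A.2}$$

So the square system (5), whose rows are the $g(p_j)$, has a unique solution. By (2), this system reads $(w'-w^0,g(p_j))=-f(p_j)$. Taking $v=w'-w^0$ in (A.2), we obtain

$$\|w'-w^0\|\leqslant\frac2\sigma\max_j f(p_j)\leqslant C\rho^2.\qquad\blacksquare$$

**Proof of Corollary 2.** After translating and scaling, $x^0=0$, $t^0=1$ and $r<1$. Then $D_j\subset B$ and $f=\min_j(1-h_{D_j})$.

As in [1], we use the supporting ball property of strongly convex sets [7]: if $D$ is $r$-strongly convex, $\|q\|=1$, $y\in D$ and $(q,y)=h_D(q)$, then $D\subset B_r(y-rq)$.

If $h_{D_j}(q)=1$ for a unit vector $q$, then $q\in D_j$, so $D_j\subset B_r((1-r)q)$. Thus, for every unit vector $p$,

$$1-h_{D_j}(p)\geqslant(1-r)\big(1-(p,q)\big)=\frac{1-r}2\|p-q\|^2.$$

Each function $1-h_{D_j}$ therefore has at most one zero. Since $f$ has at least $n+1$ zeros, each has exactly one zero $p_j^0$, and these are all the zeros of $f$. Now (3) holds by assumption, and $f(p)\geqslant\frac{1-r}2\min_j\|p-p_j^0\|^2$ gives (4). Theorem 1 applies. $\blacksquare$

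**Proof of Proposition 1.** Write $p(\theta)=(\cos\theta,\sin\theta)$ and put

$$F(s)=\int_0^{|s|}u\sin^2(\ln u)\,du,\qquad\varphi(\theta)=\varepsilon F\Big(\sin\frac{3\theta}2\Big).$$

1) The function $h=1-\varphi$ has period $2\pi/3$ and a Lipschitz derivative. For small $\varepsilon>0$ it satisfies $h+h''\geqslant0$ almost everywhere. By the classical criterion for planar support functions, $h(\theta)=h_A(p(\theta))$ for a compact convex set $A$. This set lies in $B$ and contains the three points $p_j^0=p(2\pi(j-1)/3)$. Hence $t^0=1$, $x^0=0$ and $f(p(\theta))=\varphi(\theta)$.

2) Since $F$ is strictly increasing on $[0,1]$, the $p_j^0$ are the only local minima of $f$, and they satisfy (3). For $s>0$, the ratio $F(s)/s^2$ is positive, continuous and invariant under $s\mapsto e^{-\pi}s$. It therefore lies between two positive constants, which gives (8) with $\alpha=2$.

3) There are arbitrarily small $0<a<b$ with $\varphi'(a)=0<\varphi'(b)$. Choose $0<\delta<\min\{\varphi(a),\varphi'(b)\}$ and put $\psi(\theta)=\varphi(\theta)-\delta\sin\theta$. Then $\psi'(a)<0<\psi'(b)$, so $\psi$ has a local minimum $\theta_*\in(a,b)$. Let

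$$q=p(\theta_*),\qquad t=1-\psi(\theta_*),\qquad x=(0,-\delta),\qquad w=(t,x).$$

Since $f_w(p(\theta))=\psi(\theta)-\psi(\theta_*)$, the point $q$ is a local minimum of $f_w$.

4) Both $\delta$ and $\psi(\theta_*)$ lie strictly between $0$ and $f(q)$, so $0<\|w-w^0\|\leqslant\sqrt2\,f(q)$. In particular, $(w,q)\to(w^0,p_1^0)$ as $b\to0$. If $f_{w'}(q)=0$, then (2) and $\|g(q)\|=\sqrt2$ give $f(q)\leqslant\sqrt2\,\|w'-w^0\|$. The two estimates together prove the claim. $\blacksquare$

## REFERENCES

1. Arkhipov, P.A., An Algorithm for Finding the Generalized Chebyshev Center of Sets Defined via Their Support Functions, *Autom. Remote Control*, 2024, vol. 85, no. 6, pp. 598–609.
2. Balashov, M.V., Covering a Set by a Convex Compactum: Error Estimates and Computation, *Math. Notes*, 2022, vol. 112, pp. 349–359.
3. Veidinger, L., On the Numerical Determination of the Best Approximations in the Chebyshev Sense, *Numer. Math.*, 1960, vol. 2, pp. 99–105.
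4. Hettich, R. and Kortanek, K.O., Semi-Infinite Programming: Theory, Methods, and Applications, *SIAM Review*, 1993, vol. 35, no. 3, pp. 380–429.
5. Seidel, T. and Küfer, K.-H., An Adaptive Discretization Method Solving Semi-Infinite Optimization Problems with Quadratic Rate of Convergence, *arXiv*:1910.13798, 2019.
6. Bonnans, J.F. and Shapiro, A., *Perturbation Analysis of Optimization Problems*, New York: Springer, 2000.
7. Vial, J.-Ph., Strong and Weak Convexity of Sets and Functions, *Math. Oper. Res.*, 1983, vol. 8, no. 2, pp. 231–259.
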